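# The Square-Root Law: The Exact Cost of Partial Staleness in Pipelined Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Training pipelines hide communication by letting the gradients of some layers arrive late. We determine how many extra iterations this costs under the best possible compensation. Let $\kappa_s$ be the share of the model, weighted by smoothness and distance to the optimum, whose gradients are at least $s$ steps stale. On convex quadratics, the minimax number of iterations is multiplied by exactly $\sum_{s\ge0}\sqrt{\kappa_s}$ as the target error tends to zero. In particular, delaying a share $\kappa$ by $\tau$ steps costs a factor $1+\tau\sqrt\kappa$. The lower bound holds for all randomized algorithms, and one fixed linear filter per layer attains it. We also determine the optimal linear rate on strongly convex quadratics. For general smooth convex objectives the same factor always suffices, and it determines the minimax error with stochastic gradients up to absolute constants.

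## 1 Introduction

In data-parallel training, workers spend part of every iteration waiting for gradients to be aggregated. PipeSGD [14] removes the wait by updating the model with stale gradients, at some cost in convergence.

Chen et al. [3] observed that only some layers need to be stale. Their system, SAPipe, combines this *partial staleness* with several compensation rules. Its error bounds contain a term proportional to the stale fraction $\kappa$. They are upper bounds for particular methods, and they assume that the stale coordinates are drawn at random, although the system delays a fixed set of layers. The choice of the best compensation is left open.

The underlying question is how much partial staleness must cost, however it is compensated. When all layers have the same delay, the order of the answer is known for convex problems: one cannot beat waiting for each gradient [2]. That result does not cover unequal delays. Moreover, one-step staleness costs at most a factor of two, so only a result with sharp constants can tell whether it pays.

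We answer the question for convex objectives and algorithms that use aggregated gradients. Our contributions are:

- We give two compensation schemes for arbitrary layer-wise staleness (§ 3).
- We prove the square-root law on convex quadratics, with matching leading constants (Theorem 1).
- We determine the optimal linear rate on strongly convex quadratics. To leading order, it is read off a Newton polygon (Theorem 2).
- For general smooth convex objectives, we show that the square-root law is an upper bound. It is asymptotically sharp for one long delay, while one-step staleness costs exactly $\sqrt{1+3\kappa}$ (Theorem 3).
- We determine the stochastic minimax error for every staleness profile and horizon, up to absolute constants (Theorem 4).

## 2 Background

**Preliminaries.** We minimize $F(x)$, where $x=(x^1,\dots,x^m)$ is divided into $m$ layers. At iteration $t=0,1,\dots$, the $n$ workers evaluate stochastic gradients at a common point $x_t$. Their average is $\hat g_t$, and $g_t=\nabla F(x_t)$. Superscripts denote layers.

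**Layer-wise staleness.** Layer $j$ has an integer staleness $\tau_j\ge0$, and $\tau=\max_j\tau_j$. An *algorithm* chooses $x_t$ as a measurable function of a random seed and of the blocks that have arrived,
$$\{\hat g_i^j:\ i<t-\tau_j\}.$$
Its output is $x_T$. We make no linearity or span assumption.

PipeSGD has $\tau_j=1$ for all $j$, and SAPipe has $\tau_j\in\{0,1\}$. The model includes SAPipe's delay compensation and its weight prediction from synchronized gradients. It excludes prediction from a worker's own unsynchronized gradient.

**Minimax error.** Let $\mathcal E_T$ be the infimum over algorithms of the worst-case value of $\mathbb E F(x_T)-\min F$. The worst case ranges over all dimensions, objectives and oracles that satisfy Assumptions 1–3 below, whose constants the algorithm knows. With exact gradients, we write $\mathcal E_T^{\rm quad}$ for the restriction to quadratic objectives and $\mathcal E_T^{\rm det}$ for the restriction to deterministic algorithms.

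## 3 Compensation Design

Both schemes change the update of every layer, including the fresh ones.

Table 1: Notation

| Notation | Description |
|---|---|
| $L_j,\ \mu_j$ | Smoothness and strong convexity of layer $j$ |
| $R_j$ | Bound on the distance to the optimum in layer $j$ |
| $\sigma_j^2/n$ | Variance of the aggregated gradient of layer $j$ |
| $\lVert x\rVert_L^2,\ \lVert x\rVert_\mu^2$ | $\sum_jL_j\lVert x^j\rVert^2$ and $\sum_j\mu_j\lVert x^j\rVert^2$ |

### 3.1 Measuring Partial Staleness

**Definition 1.** Let
$$r_s=\Big(\sum_{j:\tau_j\ge s}L_jR_j^2\Big)^{1/2},\qquad \kappa_s=\frac{r_s^2}{r_0^2},\qquad \Lambda=\sum_{s=0}^{\tau}r_s=r_0\sum_{s=0}^\tau\sqrt{\kappa_s}.$$
A profile is *two-level* if $\tau\ge1$ and every $\tau_j\in\{0,\tau\}$. We then write $\kappa=\kappa_\tau$, so that $\Lambda=r_0(1+\tau\sqrt\kappa)$.

If $L_jR_j^2$ is proportional to the size of layer $j$, then $\kappa$ is the fraction of stale parameters, as in [3].

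**Definition 2.** In the strongly convex case, let $q:[0,\tau+1]\to\mathbb R$ be the lower convex hull of the origin and the points $(\tau_j+1,\mu_j/L_j)$. The slopes $\delta_s=q(s+1)-q(s)$ of this *Newton polygon* are positive and nondecreasing. Let
$$K=\Big(\sum_{s=0}^\tau 1/\delta_s\Big)^{1/2}.$$

### 3.2 Filter Compensation

Call a function *positive real* if it is analytic in $|z|<1$, has real Taylor coefficients, and has positive real part there.

**Algorithm 1** (Filter compensation). The input is $\rho\in(0,1]$ and positive real functions $M,N_1,\dots,N_m$ with $N_j-M=O(z^{\tau_j+1})$.

1. Set $\Psi_j(z)=N_j(\rho z)/M(\rho z)$. Set $\mu_j'=0$ if $\rho=1$. Otherwise set $\mu'_j=L_j/\Psi_j(1)$, which must be less than $L_j$.
2. Expand $\dfrac{\Psi_j(z)-1}{L_j-\mu_j'\Psi_j(z)}=\sum_{k>\tau_j}h_{j,k}z^k$.
3. At iteration $t$, set $x_t^j=-\sum_{\tau_j<k\le t}h_{j,k}\,g^j_{t-k}$.

Our main choice of filters is a *cascade* with parameters $Z_0,\dots,Z_\tau>0$. Put
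$$\lambda=\frac{1-z}{1+z},\qquad \Phi_Z(u)=\frac{u+Z\lambda}{1+\lambda u/Z},$$
$$M=\Phi_{Z_0}\circ\dots\circ\Phi_{Z_\tau}(0),\qquad N_j=\Phi_{Z_0}\circ\dots\circ\Phi_{Z_{\tau_j}}(\infty).\tag{1}$$
These functions are rational, so Step 3 becomes a fixed recurrence with $O(\tau+1)$ buffers. For $\tau=1$, $\rho=1$ and $Z_s=r_s$, it reads
$$\text{fresh: } x^j_{t+1}=2x^j_t-x^j_{t-1}-\frac{4g^j_t}{(1+\sqrt\kappa)L_j},\qquad \text{stale: } x^j_{t+1}=2x^j_{t-1}-x^j_{t-3}-\frac{16\sqrt\kappa\, g^j_{t-1}}{(1+\sqrt\kappa)^2L_j}.$$

### 3.3 Multi-Lag Compensation

For non-quadratic objectives, we combine earlier iterates at several lags.

**Algorithm 2** (Multi-lag compensation). The input is a horizon $T'$, weights $w_0\ge w_1\ge\dots\ge0$ with sum 1, and coefficients $Y^j_{ti}$.

1. Let $A_t=(t+1)^2$ for $t\ge0$ and $A_t=0$ for $t<0$. Set
$$c_k=w_{k-1}-w_k,\qquad \alpha_t=\sum_{k\ge1}c_k(A_t-A_{t-k}),\qquad \pi_t=w_{T'-1-t}A_t.$$
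2. For $0\le t<T'$, set
$$x_t^j=\frac1{w_0A_t}\Big(\sum_{i<t}c_{t-i}A_ix_i^j-\frac{v_t^j}{L_j}\Big),\qquad v_t^j=\sum_{i<t-\tau_j}Y^j_{ti}\,\hat g_i^j.$$
3. Output an average with weights proportional to $\pi_t$.
   - *Option 1* (exact gradients, $T'=T-\tau$) averages the points $(x_t^j-g_t^j/L_j)_j$.
   - *Option 2* (stochastic gradients, $T'=T$) averages the points $x_t$.

The weights and coefficients are computed before training. They are specified in Appendices A.4 and A.5.

## 4 Theoretical Results

### 4.1 Assumptions

**Assumption 1.** $F$ is convex and differentiable, and $F(y)\le F(x)+\langle\nabla F(x),y-x\rangle+\frac12\|y-x\|_L^2$ for all $x,y$.

**Assumption 2.** $F$ has a minimizer $x_*$ with $\|x_*^j\|\le R_j$ for all $j$, where $R_j>0$.

**Assumption 3.** Given the seed and all earlier gradients, $\xi_t=\hat g_t-g_t$ has mean zero and $\mathbb E\|\xi_t^j\|^2\le\sigma_j^2/n$.

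**Assumption 4** (used only where stated). $F-\frac12\|\cdot\|_\mu^2$ is convex, where $0<\mu_j<L_j$.

### 4.2 Convergence Analysis

All proofs are in Appendix A.

**Theorem 1** (Square-root law). *For every staleness profile and every $T>\tau$,*
$$\frac{\Lambda^2}{8(T+\tau+1)^2}\le\mathcal E_T^{\rm quad}\le\frac{\Lambda^2}{8(T-\tau)^2}.$$
*The upper bound is attained by Algorithm 1 with $\rho=1$ and the cascade $Z_s=r_s$, with output the mean of $(x_t^j-g_t^j/L_j)_j$ over $t<T-\tau$.*

**Remark 1.** Error $\varepsilon$ takes $\Lambda/\sqrt{8\varepsilon}$ iterations, up to an additive $\tau+1$. Hence **staleness multiplies the iteration count by exactly $\sum_s\sqrt{\kappa_s}$** as $\varepsilon\to0$. For a two-level profile, the factor is $1+\tau\sqrt\kappa$.

For the linear rate, call $(S_1,\dots,S_m)$ *admissible* if each $S_j$ is a real Laurent polynomial of degree at most $\tau_j+1$ with $S_j(z)=S_j(1/z)$, and if $S_j\ge0$ and $\sum_jS_j\le1$ on the unit circle. Define
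$$V(\rho)=\max_{S\text{ admissible}}\ \sum_j\Big(1-\frac{L_j}{\mu_j}\Big)S_j(\rho).$$
Let $\rho_*$ be the largest solution of $V(\rho)=1$ in $(0,1)$.

**Theorem 2** (Optimal linear rate). *Consider quadratics that satisfy Assumptions 1 and 4, with exact gradients.*

*(a) For every algorithm and every $T$, the supremum of $\mathbb E\|x_T-x_*\|_\mu^2/\|x_*\|_\mu^2$ is at least $\rho_*^{2T}$.*

*(b) For every $\rho'\in(\rho_*,1)$, an instance of Algorithm 1 has $\|x_T-x_*\|_\mu\le C\rho'^{\,T}\|x_*\|_\mu$, with $C$ independent of $T$, $F$ and the dimension.*

*(c) We have $\rho_*=\frac{K_*-1}{K_*+1}$, where $K^2-(\tau+1)^2+1\le K_*^2\le K^2$. The cascade $Z_s=1/\delta_s$ attains every rate above $\frac{K-1}{K+1}$.*

**Remark 2.** Cauchy–Schwarz gives $(\tau+1)^2\le q(\tau+1)K^2$. So $K>\tau+1$, and $K_*/K\to1$ as the condition numbers grow. Thus **$K$ replaces $\sqrt{L/\mu}$ in the heavy-ball rate.** For one fresh and one stale layer with condition numbers $Q_{\rm f}$ and $Q_{\rm s}$,
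$$K^2=\begin{cases}(\tau+1)^2Q_{\rm s},&Q_{\rm f}\le(\tau+1)Q_{\rm s},\\ Q_{\rm f}+\tau^2Q_{\rm f}Q_{\rm s}/(Q_{\rm f}-Q_{\rm s}),&\text{otherwise.}\end{cases}$$

**Theorem 3** (General convex objectives). *Let the gradients be exact.*

*(a) For every profile and every $T>2\tau$, Algorithm 2 gives $\mathcal E_T^{\rm det}\le\Lambda^2/(T-2\tau)^2$.*

*(b) For a two-level profile, $\liminf_TT^2\mathcal E_T^{\rm det}\ge(1-(\tau+1)^{-1/2})^2\Lambda^2$. If $\tau=1$, then $T^2\mathcal E_T^{\rm det}\to(1+3\kappa)r_0^2$.*

*(c) Under Assumptions 1 and 4, restarting Algorithm 2 halves $\|x-x_*\|_\mu^2$ in each run of at most $4K$ iterations.*

**Remark 3.** Without staleness, the minimax error is $(1+o(1))r_0^2/T^2$ [5, 12]. So **the slowdown never exceeds $\sum_s\sqrt{\kappa_s}$**, and $1+\tau\sqrt\kappa$ is sharp as $\tau\to\infty$, uniformly in $\kappa$. If all $L_j/\mu_j\ge2$, then Theorem 2 gives $K_*^2\ge1+K^2/2$. With part (c), this shows that strongly convex problems take $\Theta(K\log(1/\varepsilon))$ iterations.

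**Theorem 4** (Stochastic gradients). *For every profile and every $T\ge1$, let*
$$\mathcal B_T=\frac1{T^2}\Big(\sum_{s<T}r_s\Big)^2+\sum_j\min\Big\{L_jR_j^2,\ \frac{\sigma_jR_j}{\sqrt{nT}}\Big\}.$$
*Then $\mathcal B_T/48\le\mathcal E_T\le288\,\mathcal B_T$. Algorithm 2 with Option 2 attains the upper bound.*

**Remark 4.** **Staleness does not affect the statistical term.** The constants do not depend on the number of layers or on the delays.

## 5 Evaluation

Table 2 evaluates the formulas on some pipelines. We report no experiments.

Table 2: Factor by which the minimax iteration count grows, as $\varepsilon\to0$

| Profile | Quadratics | Smooth convex (deterministic) |
|---|---|---|
| $\tau=1$, $\kappa=1$ (PipeSGD) | 2 | 2 |
| $\tau=1$, $\kappa=1/4$ | 1.5 | $\approx1.323$ |
| $\tau=1$, $\kappa=1/100$ | 1.1 | $\approx1.015$ |
| $m$ equal layers, $\tau_j=m-j$ (as in [9]) | $(\frac23+o(1))m$ | at most $(\frac23+o(1))m$ |

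**Value of overlap.** Suppose that waiting for the slow layers would stretch an iteration from 1 to $1+\tau$ time units. On quadratics, the best possible speedup from pipelining is then $(1+\tau)/(1+\tau\sqrt\kappa)$. With exact gradients, full staleness gains nothing, while every $\kappa<1$ gives a strict gain.

**Interaction of layers.** If the layers could be optimized separately, $\Lambda^2$ would be replaced by $\sum_j(\tau_j+1)^2L_jR_j^2=\sum_s(2s+1)r_s^2$. For $r_s=1/(s+1)$, $s\le\tau$, this is $\Theta(\log\tau)$, whereas $\Lambda^2=\Theta(\log^2\tau)$. So the mean-square delay does not give even the order of the cost.

## 6 Related Work

**Delayed gradients.** For a common delay, Arjevani, Shamir and Srebro [2] prove lower bounds for span methods, which an accelerated method matches up to constants by waiting. Gürbüzbalaban et al. [8] match them up to logarithms without waiting. The leading statistical term is known to be unaffected by a common delay [2, 19]. For layer-dependent delays, there are upper bounds for particular methods [3, 10, 11]. Kovalev et al. [13] separate the *number* of gradient evaluations needed for two blocks, in a model without latency. We know of no earlier minimax result for layer-wise staleness.

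**Optimal methods and control.** Without staleness, the exact results are due to Nemirovsky [16] for quadratics and to Kim and Fessler [12] and Drori [5] for smooth convex functions. Algorithm 2 extends the method of [12]. Its lag weights form a Zames–Falb multiplier, a tool used to synthesize delayed algorithms numerically [1, 15, 18] and to analyze them [8]. Viewing a first-order method as an analytic interpolant follows work such as [21].

**Borrowed tools.** The cascade (1) is Schur's recursion in the transmission-line form of Richards [17]. The rotations in Lemma 2 come from lossless filter banks [20]. Lemma 3 adapts the block Krylov reduction of Chewi et al. [4], and Lemma 5 adapts the hard functions of Drori and Taylor [5, 6]. What is new is the use of one shared cascade, cut at a different depth for each layer, together with hard instances that match it.

## 7 Conclusion

On convex quadratics, optimally compensated staleness multiplies the iteration count by $\sum_s\sqrt{\kappa_s}$, and a fixed filter per layer attains this. The same quantity governs stochastic smooth convex optimization up to constants. Under strong convexity, a Newton polygon takes its place.

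# Appendix

## A Proofs

All statements are invariant under rescaling a layer. Except in A.3, we rescale so that $L_j=1$, and we absorb $n$ into $\sigma_j^2$. We identify a sequence $(y_t)$ with the power series $\sum_ty_tz^t$. We often use the identity
$$\sum_jR_j^2\sum_{s\le\tau_j}y_s=\sum_sr_s^2y_s.\tag{2}$$

### A.1 Filters and Chains

**Lemma 1.** *(i) The functions in (1) are positive real, and $N_j-M=O(z^{\tau_j+1})$. For $z\in(0,1)$,*
$$M(z)\le\lambda\sum_{s\le\tau}Z_s,\qquad \frac1{N_j(z)}\le\lambda\sum_{s\le\tau_j}\frac1{Z_s}.$$
*(ii) Let $N$ be positive real with $N\ge p/\lambda$ on $(0,1)$. Then every vector sequence $y$ and every $T$ satisfy $\sum_{t<T}\langle y_t,(Ny)_t\rangle\ge p\|\sum_{t<T}y_t\|^2$.*

*Proof.* (i) Direct computation gives
$$\frac{Z-\Phi_Z(u)}{Z+\Phi_Z(u)}=z\,\frac{Z-u}{Z+u}.$$
The map $u\mapsto(Z-u)/(Z+u)$ sends the right half-plane onto the unit disc. So if $u$ is positive real, $0$ or $\infty$, then $\Phi_Z(u)$ is positive real and equals $Z$ at $z=0$. If two positive real inputs differ by $O(z^k)$, the outputs differ by $O(z^{k+1})$. The stage $\Phi_{Z_{\tau_j}}$ therefore leaves a difference $O(z)$, and the $\tau_j$ outer stages improve it to $O(z^{\tau_j+1})$.

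For $z\in(0,1)$ and $u\in[0,\infty]$, we have $\Phi_Z(u)\le u+Z\lambda$ and $1/\Phi_Z(u)\le1/u+\lambda/Z$. Iterating gives the two bounds.

(ii) By Herglotz's theorem, $N(z)=\int\frac{\zeta+z}{\zeta-z}\,d\nu(\zeta)$ for a conjugation-invariant measure $\nu\ge0$ on the unit circle. Its atom at 1 is $\lim_{z\uparrow1}\lambda N(z)\ge p$. Comparing coefficients shows that the left side equals $\int\|\sum_{t<T}y_t\zeta^t\|^2d\nu$, and the atom gives the claim. ∎

**Lemma 2.** *Let $R_j\ge0$ be any numbers such that $r_s=(\sum_{\tau_j\ge s}R_j^2)^{1/2}$ is positive for $s\le\tau$. There is an admissible family with $S_j(1)=0$ and*
$$-S_j(e^{-2\beta})\ge\sinh^2\!\beta\cdot R_j^2\Big(\sum_{s\le\tau_j}\frac1{r_s}\Big)^2\qquad\text{for all }\beta>0.$$

*Proof.* Put $\chi_0=1$ and $\chi_s=r_s/r_{s-1}$, so that $\chi_{\tau+1}=0$. Starting from $(C_{-1},U_{-1})=(1,0)$, define
$$C_s=C_{s-1}\cos\tfrac\theta2-\chi_sU_{s-1}\sin\tfrac\theta2,\qquad U_s=C_{s-1}\sin\tfrac\theta2+\chi_sU_{s-1}\cos\tfrac\theta2.$$
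Let $S_j(e^{\mathrm i\theta})=(R_jU_{\tau_j}/r_{\tau_j})^2$.

The function $U_s$ is odd in $\theta$ and is a homogeneous polynomial of degree $s+1$ in $\cos\frac\theta2$ and $\sin\frac\theta2$. So $S_j$ is a symmetric Laurent polynomial of degree at most $\tau_j+1$, and $S_j(1)=0$. Telescoping $C_s^2+U_s^2=C_{s-1}^2+\chi_s^2U_{s-1}^2$ gives, for real $\theta$,
$$\sum_jS_j=\sum_s(1-\chi_{s+1}^2)U_s^2=1-C_\tau^2\le1.$$

At $\theta=2\mathrm i\beta$, write $U_s=\mathrm iu_s$. Then
$$C_s=C_{s-1}\cosh\beta+\chi_su_{s-1}\sinh\beta,\qquad u_s=C_{s-1}\sinh\beta+\chi_su_{s-1}\cosh\beta.$$
By induction, $C_s\ge1$ and $u_s/r_s\ge\sinh\beta\sum_{k\le s}1/r_k$. ∎

By the Fejér–Riesz theorem, each member of an admissible family can be written as $S_j(z)=p_j(z)p_j(1/z)$, where $p_j(z)=\sum_kp_{j,k}z^k$ is real of degree at most $\tau_j+1$. Define
$$(Px)(i)=\sum_j\sum_kp_{j,k}\,x^j(i+k),\tag{3}$$
where $x^j(i)$ is coordinate $i$ of layer $j$. On two-sided square-summable sequences, Parseval's identity and $\sum_j|p_j|^2\le1$ give $\|P\|\le1$. The same bound holds for every submatrix.

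In the hard instances, the coordinates of each layer are indexed from 0. Let $E_t$ be the set of $x$ with $x^j(i)=0$ for all $j$ and all $i\ge t$. Call $F$ a *chain* if, for every $t$ and $x\in E_t$, layer $j$ of $\nabla F(x)$ vanishes at all indices above $t+\tau_j$.

**Lemma 3.** *Let $F(x)=\frac12(x-x_*)^\top H(x-x_*)$ be a chain on $(\mathbb R^D)^m$, and let $B\succeq0$. For $X\in\mathbb R^{mD\times D'}$, put $X_*=x_*e_1^\top$ and*
$$\tilde F(X)=\tfrac12\operatorname{tr}\big[(X-X_*)^\top H(X-X_*)\big].$$
*Layer $j$ of $X$ is its $j$th block of $D$ rows. Let $D'>2mD(T+1)$. For every algorithm, there is an orthogonal change of coordinates in each layer under which*
$$\mathbb E\operatorname{tr}\big[(X_T-X_*)^\top B(X_T-X_*)\big]\ge\Big(1-\frac{mD(T+1)}{D'}\Big)\min_{x\in E_T}(x-x_*)^\top B(x-x_*).$$

The rotated $\tilde F$ has the same constants $L_j,\mu_j,R_j$ as $F$.

*Proof.* Draw independent Haar orthogonal maps $O_j$, one per layer, and reveal them only as needed. We evaluate $O_j^{-1}$ on each query to obtain $X_t^j$. We evaluate $O_j$ on a gradient block only when that block arrives.

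At any moment, $O_j$ has been revealed on the span $\mathcal V$ of the earlier $X_i^j$ and the delivered blocks. Conditionally on the history, it is a uniform isometry from $\mathcal V^\perp$ to $(O_j\mathcal V)^\perp$. Hence the component of a new $X_t^j$ in $\mathcal V^\perp$ has a determined length and a uniform direction. We may generate this direction by projecting a fresh standard Gaussian matrix $\Xi_t^j$ onto $\mathcal V^\perp$. Consequently,
$$X_t^j\in\operatorname{span}\big(\{\Xi_i^j:i\le t\}\cup\{\nabla_j\tilde F(X_i):i<t-\tau_j\}\big).$$

Let $\omega$ be the projection of $e_1$ onto the orthogonal complement of all $mD(T+1)$ rows of the Gaussian matrices. Then $\omega\ne0$ almost surely, and $\mathbb E\|\omega\|^2=1-mD(T+1)/D'$.

Put $y_t=X_t\omega/\|\omega\|^2$. We have $\Xi_i^j\omega=0$ and $\nabla\tilde F(X_i)\omega=\|\omega\|^2\nabla F(y_i)$. The chain property and induction give $y_t\in E_t$. The trace is at least its contribution from the unit vector $\omega/\|\omega\|$, which is $\|\omega\|^2(y_T-x_*)^\top B(y_T-x_*)$. Take expectations, and fix maps $O_j$ for which the expected loss is at least the claimed bound. ∎

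### A.2 Proof of Theorem 1

**Upper bound.** Let $0\preceq H\preceq I$ be the Hessian. Put $T'=T-\tau$, $e_t=x_t-x_*$ and $y=g/M$. Let $N$ act as $N_j$ on layer $j$. Algorithm 1 says that $x=g-Ny$. Since $g=He$,
$$(I-H)e+Ny=-\frac{x_*}{1-z}.$$

Take the inner product of coefficient $t$ with $y_t$, and sum over $t<T'$. With $\tilde e=(H-H^2)^{1/2}e$, the first term becomes $\sum_t\langle\tilde e_t,(M^{-1}\tilde e)_t\rangle$. By Lemma 1(i), on $(0,1)$ we have $1/M\ge1/(\Lambda\lambda)$ and $N_j\ge1/(\ell_j\lambda)$, where $\ell_j=\sum_{s\le\tau_j}1/r_s$. Both functions are positive real. Writing $\bar y=\sum_{t<T'}y_t$, Lemma 1(ii) and (2) give
$$\frac1\Lambda\Big\|\sum_{t<T'}\tilde e_t\Big\|^2\le\sum_j\Big(-\langle\bar y^j,x_*^j\rangle-\frac{\|\bar y^j\|^2}{\ell_j}\Big)\le\frac14\sum_j\ell_jR_j^2=\frac\Lambda4.$$

Let $\bar e$ be the mean of $e_0,\dots,e_{T'-1}$. The output is $x_*+(I-H)\bar e$, and every gradient it uses has arrived by iteration $T$. Its error is
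$$\tfrac12\bar e^\top H(I-H)^2\bar e\le\tfrac12\bar e^\top(H-H^2)\bar e\le\frac{\Lambda^2}{8T'^2}.$$

**Lower bound.** Take the family of Lemma 2, so that $p_j(1)=0$. Letting $\beta\to0$ in that lemma gives $|p_j'(1)|\ge R_j\ell_j/2$. Choose the sign of $p_j$ so that $p_j'(1)\ge0$. Then $\sum_jR_jp_j'(1)\ge\Lambda/2$.

Let $D=T+\tau+1$. Restrict (3) to the columns $0,\dots,D-1$ of each layer and to the $D$ rows $-\tau-1,\dots,T-1$. Set $x_*^j(i)=R_j/\sqrt D$ and
$$F(x)=\tfrac12\|P(x-x_*)\|^2.$$
Assumptions 1 and 2 hold. Since $p_j(1)=0$, the vector $Px_*$ vanishes on all rows $i\ge0$. So for $x\in E_t$, the residual $P(x-x_*)$ vanishes on rows $i\ge t$. Hence $F$ is a chain.

For $x\in E_T$, the entries of $Px$ sum to zero, because every column with index below $T$ contains all coefficients of its $p_j$. The entries of $Px_*$ sum to
$$\sum_j\frac{R_j}{\sqrt D}\sum_{i<0}\sum_{k\ge-i}p_{j,k}=\sum_j\frac{R_jp_j'(1)}{\sqrt D}\ge\frac{\Lambda}{2\sqrt D}.$$
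By Cauchy–Schwarz, $F\ge\Lambda^2/(8D^2)$ on $E_T$. Apply Lemma 3 with $B=H/2$, and let $D'\to\infty$. ∎

### A.3 Proof of Theorem 2

**A lower bound on $V$.** For each vertex $(s+1,q(s+1))$ of the polygon other than the origin, choose a layer $j$ located at it. Put $R_j^2=\delta_s^{-2}-\delta_{s+1}^{-2}$, where $\delta_{\tau+1}=\infty$. Put $R_j=0$ for the other layers.

In Lemma 2 this gives $r_s=1/\delta_s$. For a chosen layer, $q_j:=\sum_{s\le\tau_j}\delta_s=\mu_j/L_j$. By (2), $\sum_jR_j^2q_j=K^2$. By Minkowski's inequality, $(\sum_jR_j^2q_j^2)^{1/2}\le\sum_s\delta_sr_s=\tau+1$. Therefore
$$V(e^{-2\beta})\ge\sinh^2\!\beta\sum_jR_j^2(q_j-q_j^2)\ge\sinh^2\!\beta\,\big(K^2-(\tau+1)^2\big).\tag{4}$$

The admissible set is compact, so $V$ is continuous on $(0,1]$. Also $V(1)=0$, and (4) shows that $V(\rho)\to\infty$ as $\rho\to0$. Hence $\rho_*$ exists, and $V<1$ on $(\rho_*,1)$.

**Part (a).** Rescale so that $L_j-\mu_j=1$. Let $\rho=\rho_*$ and take a maximizing family, so that $-\sum_jS_j(\rho)/\mu_j=1$. Restrict (3) to rows and columns $i\ge0$, and put
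$$H=\operatorname{diag}(\mu_j)+P^\top P,\qquad x_*^j(i)=-\frac{p_j(1/\rho)}{\mu_j}\,\rho^i.$$

Then $(Px_*)(i)=\rho^i$. So $(P^\top Px_*)^j(i)=p_j(1/\rho)\rho^i$ for $i>\tau_j$, and $Hx_*$ vanishes at these coordinates. It follows that $\frac12(x-x_*)^\top H(x-x_*)$ is a chain. It satisfies Assumptions 1 and 4, and
$$\min_{x\in E_T}\|x-x_*\|_\mu^2=\rho^{2T}\|x_*\|_\mu^2.$$

Its restriction to $E_D$ is a finite-dimensional chain in the same class. The minimizer of the restriction is the $H$-orthogonal projection of $x_*$ onto $E_D$, which tends to $x_*$ as $D\to\infty$. Apply Lemma 3 with $B=\operatorname{diag}(\mu_j)$, let $D'\to\infty$, and then let $D\to\infty$.

**The rate of Algorithm 1.** Suppose that $\rho<1$ and
$$M(\rho)/N_j(\rho)\le\mu_j/L_j\quad\text{for all }j.\tag{5}$$
We claim that Algorithm 1 then attains every rate $\rho'>\rho$.

Condition (5) says that $\mu_j'\le\mu_j$. Rescale so that $L_j-\mu_j'=1$, and write $L,\mu',\Psi,N$ for the block-diagonal matrices. Then $\Delta=H-\mu'$ satisfies $0\preceq\Delta\preceq I$. The update $(L-\mu'\Psi)x=-(\Psi-I)He$ becomes
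$$\big[(I-\Delta)+\Psi(z)\Delta\big]e(z)=-\frac{L-\mu'\Psi(z)}{1-z}\,x_*.$$
The right side is analytic in $|z|<1/\rho$, because $L=\mu'\Psi(1)$.

On the disc $|z|\le1/\rho'$, the functions $M(\rho z)$ and $N_j(\rho z)$ are bounded, and their real parts are at least some $c>0$. For a complex vector $v$, let $b=M(I-\Delta)v+N\Delta v$. Since $\Delta(I-\Delta)\succeq0$,
$$\operatorname{Re}\langle\Delta v,b\rangle\ge c\|\Delta v\|^2.$$
So $\|\Delta v\|\le\|b\|/c$, and then $\|(I-\Delta)v\|\le(1+\|N\|/c)\|b\|/c$. The bracketed matrix therefore has an inverse that is bounded on this disc, independently of $H$ and the dimension. Cauchy's estimate for the coefficients of $e(z)$ proves the claim.

**Part (b).** Fix $\rho\in(\rho_*,\rho')$, so that $V(\rho)<1$. The constraint $\sum_jS_j\le1$ holds strictly at $S=0$. Lagrange duality therefore gives a measure $\nu\ge0$ on the circle such that
$$\sum_j(1-L_j/\mu_j)S_j(\rho)+\int\Big(1-\sum_jS_j\Big)d\nu\le V(\rho)$$
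for all symmetric $S_j$ of the allowed degrees that are nonnegative on the circle.

Taking $S=0$ shows that $\nu$ has mass less than 1. Scaling a single $S_j$ shows that the functional
$$S\mapsto\int S\,d\nu+(L_j/\mu_j-1)S(\rho)$$
is nonnegative on such $S$ of degree at most $\tau_j+1$. This remains true after we symmetrize $\nu$ under conjugation and add a uniform measure to bring its mass to 1.

A positive functional on a subspace of continuous functions that contains the constants is integration against a nonnegative measure. Call this measure $\nu_j$, and symmetrize it too. Its mass is $L_j/\mu_j$. Define
$$M(z)=\int\frac{\zeta+z}{\zeta-z}\,|\zeta-\rho|^2\,d\nu(\zeta),$$
and define $N_j$ in the same way from $\nu_j$. These functions are positive real.

Their $k$th Taylor coefficients are the integrals of $(\zeta^k+\zeta^{-k})(\zeta-\rho)(\zeta^{-1}-\rho)$, halved for $k=0$. This symmetric Laurent polynomial has degree $k+1$ and vanishes at $\rho$. So the coefficients of $M$ and $N_j$ agree for $k\le\tau_j$. Finally, $M(\rho)=1-\rho^2$ and $N_j(\rho)=(1-\rho^2)L_j/\mu_j$. Thus (5) holds, which proves (b).

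**Part (c).** Take $Z_s=1/\delta_s$ and $\rho=\frac{K-1}{K+1}$, so that $\lambda(\rho)=1/K$. Lemma 1(i) gives $M(\rho)/N_j(\rho)\le q(\tau_j+1)\le\mu_j/L_j$, which is (5). Comparing with (a) gives $K_*\le K$.

Now write $\rho_*=e^{-2\beta}$. Then $K_*^2=\coth^2\beta=1+1/\sinh^2\beta$, and (4) gives the other inequality. ∎

### A.4 Proof of Theorem 3

Summation by parts gives $\alpha_t=\sum_sw_s(A_{t-s}-A_{t-s-1})$. Hence
$$0\le\alpha_t\le2\sqrt{A_t},\qquad W:=\sum_{t<T'}\alpha_t=\sum_{t<T'}\pi_t=\sum_{s<T'}w_s(T'-s)^2.\tag{6}$$

**Lemma 4** (General error bound). *Algorithm 2 satisfies $\sum_t\pi_t(F(x_t)-F(x_*))\le\sum_jJ_j$, where all times are below $T'$ and*
$$J_j=-\sum_t\langle g_t^j,v_t^j+\alpha_tx_*^j\rangle-\frac12\sum_t\alpha_t\|g_t^j\|^2-\frac12\sum_{i<t}c_{t-i}A_i\|g_t^j-g_i^j\|^2.$$

*Proof.* A 1-smooth convex function satisfies
$$F(x_t)-F(y)\le\langle g_t,x_t-y\rangle-\tfrac12\|g_t-\nabla F(y)\|^2.$$
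Sum this over $t$, with weight $c_{t-i}A_i$ for $y=x_i$, $i<t$, and weight $\alpha_t$ for $y=x_*$. For each $t$, these weights total $w_0A_t$. The point $x_t$ appears as $y$ with total weight $A_t(w_0-w_{T'-1-t})$. So the net weight of $F(x_t)-F(x_*)$ is $\pi_t$. The update rule turns the right side into $\sum_jJ_j$. ∎

**Coefficients for Option 1.** Let $w$ be supported on $\{0,\dots,\tau\}$, with the denominators below positive. Put
$$\frac1{\eta_j}=\sum_{s=0}^{\tau_j}\frac4{w_s+w_{\tau_j-s}}.$$
Let $G$ be the symmetric $T'\times T'$ matrix with $G_{tt}=2w_0A_t$ and $G_{ti}=-c_{t-i}A_i$ for $i<t$. Expanding the squares gives
$$J_j-\frac12\sum_t\pi_t\|g_t^j\|^2=-\sum_t\langle g_t^j,v_t^j+\alpha_tx_*^j\rangle-\frac12\sum_{t,i}G_{ti}\langle g_t^j,g_i^j\rangle.\tag{7}$$

Let $y$ be a real vector supported on a window $k,\dots,k+\tau_j$. For $i<t$, we have $2A_i|y_iy_t|\le A_iy_i^2+A_ty_t^2$. With (6) and Cauchy–Schwarz, this gives
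$$y^\top Gy\ge\sum_{s=0}^{\tau_j}(w_s+w_{\tau_j-s})A_{k+s}y_{k+s}^2\ge\eta_j(\alpha^\top y)^2.$$

We now use the band completion theorem [7]: if a symmetric matrix is specified on a band, and all its fully specified principal submatrices are positive semidefinite, then it has a positive semidefinite completion. It yields $\tilde G^j\succeq0$ that agrees with $G-\eta_j\alpha\alpha^\top$ for $|t-i|\le\tau_j$. Set
$$Y^j=\tilde G^j-G+\eta_j\alpha\alpha^\top.$$

This matrix is symmetric and vanishes on the band, so $\sum_t\langle g_t^j,v_t^j\rangle=\frac12\sum_{t,i}Y^j_{ti}\langle g_t^j,g_i^j\rangle$. With $\bar g=\sum_t\alpha_tg_t^j$, the right side of (7) is therefore at most
$$-\langle\bar g,x_*^j\rangle-\frac{\eta_j}2\|\bar g\|^2\le\frac{\|x_*^j\|^2}{2\eta_j}.$$

Since $F(x_t-g_t)\le F(x_t)-\frac12\|g_t\|^2$ and $W\ge(T-2\tau)^2$, Lemma 4 and Jensen's inequality give
$$(T-2\tau)^2\big(F(x_T)-F(x_*)\big)\le\sum_j\|x_*^j\|^2\sum_{s=0}^{\tau_j}\frac2{w_s+w_{\tau_j-s}}\le\sum_j\|x_*^j\|^2\sum_{s=0}^{\tau_j}\frac1{w_s}.\tag{8}$$

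**Upper bounds.**

- For (a), take $w_s=r_s/\Lambda$ and use (2).
- For $\tau=1$, take $w=(1,0)$. The middle expression in (8) is then at most $(1+3\kappa)r_0^2$.
- For (c), take $w_s=1/(K^2\delta_s)$. The last expression in (8) is at most $K^2\|x_*\|_\mu^2$. Since $\frac12\|x_T-x_*\|_\mu^2\le F(x_T)-F(x_*)$, the squared distance is halved at $T=\lceil2K\rceil+2\tau\le4K$. Move the origin to $x_T$ and repeat.

**Lemma 5.** *Let $b_j$ be polynomials of degree at most $\tau_j$ with nonnegative coefficients $b_{j,i}$. Suppose that $\psi(k)=\sum_{j,i}b_{j,i}b_{j,i+k}$ is 1-Lipschitz on $\mathbb Z$. Then $\liminf_TT^2\mathcal E_T^{\rm det}\ge\Gamma^2$, where $\Gamma=\sum_jR_jb_j(1)$.*

*Proof.* Assume $\Gamma>0$. Let $a=\tau+1$ and $D=T+a$. Since $\psi(k)=0$ for $|k|\ge a$, we have $0\le\psi\le a$.

For $0\le t\le T$, define $u_t\in(\mathbb R^D)^m$ by $u_t^j(t+i)=b_{j,i}$, with zeros elsewhere. Then $\langle u_s,u_i\rangle=\psi(s-i)$. Put
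$$\vartheta=\frac\Gamma{\sqrt D},\qquad \gamma_t=\frac{\vartheta}{(1+2a/\sqrt T)(t+\sqrt T)},\qquad h(y)=\max\Big\{0,\ \max_t\gamma_t(\vartheta+\langle u_t,y\rangle)\Big\}.$$
Let $F(x)=\min_y\{h(y)+\frac12\|x-y\|^2\}$. This function is convex, 1-smooth and nonnegative. It vanishes at the point $x_*^j(i)=-R_j/\sqrt D$.

We show that $F$ is a chain. Let $x\in E_t$ and $g=\nabla F(x)$. Then $g\in\partial h(x-g)\subseteq\operatorname{conv}\{0,\gamma_0u_0,\dots,\gamma_Tu_T\}$. For $s\ge t$, piece $s$ of $h$ has the value $\gamma_s(\vartheta-\langle u_s,g\rangle)$ at $x-g$.

This expression is strictly decreasing in $s$. It suffices to check the generating points, and $g=0$ is clear. For $g=\gamma_iu_i$, the inequality between $s$ and $s+1$ is equivalent to
$$\vartheta>\gamma_i\big[\psi(s-i)+(s+\sqrt T)\big(\psi(s-i)-\psi(s+1-i)\big)\big].$$
If $s\ge i+a$, the bracket is zero. Otherwise it is less than $2a+i+\sqrt T$, and the inequality follows from the definition of $\gamma_i$.

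So the pieces $s>t$ are inactive, and $g\in\operatorname{span}(u_0,\dots,u_t)$. This is the chain property. On $E_T$, piece $T$ alone gives
$$F\ge\gamma_T\vartheta-\tfrac12a\gamma_T^2=(1-o(1))\,\Gamma^2/T^2.$$

Given a deterministic algorithm, present it with $F(O_1^\top x^1,\dots,O_m^\top x^m)$, where each $O_j$ has $D$ orthonormal columns in a large space. After $x_t$ is produced, choose column $t$ orthogonal to $x_0^j,\dots,x_t^j$ and to the earlier columns. Choose the remaining columns in the same way after $x_T$. By the chain property, the blocks available for computing $x_t$ involve only columns with index below $t$, so the construction is consistent. It places the image of $x_T$ in $E_T$. ∎

**Lower bounds in (b).** For $\tau=1$, let $\Gamma_0^2=\sum_j(\tau_j+1)^2R_j^2=(1+3\kappa)r_0^2$. Take
$$b_j=\frac{(\tau_j+1)R_j}{\Gamma_0}\,(1+\dots+z^{\tau_j}).$$
Then $\psi$ is a convex combination of the 1-Lipschitz functions $(\tau_j+1-|k|)_+$, and $\Gamma=\Gamma_0$.

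For a general two-level profile, let $l=\lceil\sqrt a\,\rceil$ and
$$b(z)=(1+\dots+z^{a-l})(1+\dots+z^{l-1})/l.$$
Its autocorrelation is an average of shifts of $(a-l+1-|k|)_+$, so it is 1-Lipschitz. From lag 0 to lag 1, it drops by half the squared coefficient norm of $(1-z)b$, which is at most $1/l$.

Let $R_{\rm f}=r_0\sqrt{1-\kappa}$ and $R_{\rm s}=r_0\sqrt\kappa$. Take $b_j=(R_j/R_{\rm s})\,b$ for stale layers and $b_j=(R_j/R_{\rm f})\sqrt{1-1/l}$ for fresh layers. The fresh layers add at most $1-1/l$ to $\psi(0)$ and nothing elsewhere, so $\psi$ is 1-Lipschitz. Finally,
$$\Gamma=\sqrt{1-1/l}\,R_{\rm f}+(a-l+1)R_{\rm s}\ge(1-a^{-1/2})(R_{\rm f}+aR_{\rm s})\ge(1-a^{-1/2})\Lambda.\qquad∎$$

### A.5 Proof of Theorem 4

Replace each $\tau_j$ by $\min\{\tau_j,T-1\}$, so that $\Lambda=\sum_{s<T}r_s$. This can only help an algorithm, so the lower bound transfers. The upper bound transfers too, because Option 2 uses no gradient of a layer with staleness $T-1$.

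**Lower bound.** Theorem 1 gives $\mathcal E_T\ge\Lambda^2/(32T^2)$.

Next take one-dimensional layers, independent uniform signs $\epsilon_j$, and independent Gaussian noise of variance $\sigma_j^2$. Let
$$F(x)=\sum_j\frac{h_j}2(x^j-\epsilon_jR_j)^2,\qquad h_j=\min\Big\{1,\frac{\sigma_j}{2R_j\sqrt T}\Big\}.$$
Each query reveals $h_j\epsilon_jR_j$ plus noise. Over $T$ queries, the Kullback–Leibler divergence between the two signs is at most $1/2$. By Pinsker's inequality, $\epsilon_jx_T^j\le0$ with probability at least $1/4$. Hence
$$\mathcal E_T\ge\sum_j\frac{h_jR_j^2}8\ge\frac1{16}\sum_j\min\Big\{R_j^2,\frac{\sigma_jR_j}{\sqrt T}\Big\}.$$
The larger of the two bounds is at least $\mathcal B_T/48$.

**Weights for Option 2.** Take
$$w_s=\frac1{2\Lambda}\sum_{u=0}^\tau(r_u-r_{u+1})\min\Big\{1,\frac{(u+1)(u+2)}{(s+1)(s+2)}\Big\}.$$
The minimum sums over $s\ge0$ to $2(u+1)$, so $\sum_sw_s=1$. The weights are nonincreasing, and $w_s\ge r_s/(2\Lambda)$. Also $w_k\ge\frac k{k+2}w_{k-1}$, so $c_k\le2w_{k-1}/k$. By (6) and Chebyshev's sum inequality, $W\ge T^2/6$. Moreover,
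$$\sum_j\frac{(\tau_j+1)R_j^2}{w_{\tau_j}}\le2\Lambda\sum_{s\le\tau}(s+1)\frac{r_s^2-r_{s+1}^2}{r_s}\le4\Lambda\sum_{s\le\tau}(s+1)(r_s-r_{s+1})=4\Lambda^2.\tag{9}$$

**Coefficients for Option 2.** Fix a layer and drop its index. If $R\le\sigma/\sqrt T$, take $Y=0$. Completing the square in Lemma 4 then gives $J\le WR^2/2$.

Otherwise, let $a=\tau_j+1$ and $\bar w=w_{\tau_j}$, and take
$$\eta=\min\Big\{\frac{\bar w}{24a},\frac R{10\sigma T^{3/2}}\Big\},\qquad \gamma=\frac{24a\eta}{\bar w}\le1,\qquad Y_{ti}=\gamma c_{t-i}A_i+\eta\alpha_t\alpha_i.$$
Write $\mathcal G=\sum_tA_t\mathbb E\|g_t\|^2$, and note that $\sum_tA_t\le T^3$. We split $J$ into three parts.

*The noiseless $\gamma$-terms and the negative squares.* For $t-i\ge a$, use
$$-\gamma\langle g_t,g_i\rangle-\tfrac12\|g_t-g_i\|^2\le-\tfrac\gamma2\|g_t\|^2,$$
and discard the squares with $t-i<a$. We have $\alpha_t+\sum_{k\ge a}c_kA_{t-k}\ge\bar wA_t$. So this part contributes at most $-\gamma\bar w\mathcal G/2=-12a\eta\mathcal G$ in expectation.

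*The noise in the $\gamma$-terms.* Let $\zeta_t=\sum_{k\ge a}c_kA_{t-k}\xi_{t-k}$. The noise terms are orthogonal, and $\sum_{k\ge a}c_k^2\le2\bar w^2/a$. So $\mathbb E\|\zeta_t\|^2\le2\bar w^2A_t^2\sigma^2/a$. Young's inequality gives
$$-\gamma\langle g_t,\zeta_t\rangle\le\frac{\gamma\bar wA_t}4\|g_t\|^2+\frac{\gamma\|\zeta_t\|^2}{\bar wA_t}.$$
This part contributes at most $6a\eta\mathcal G+48\eta\sigma^2T^3$.

*The remaining terms.* Let $y_t=\alpha_t\hat g_t$ and $\bar y=\sum_ty_t$. These terms are $-\sum_t\langle\alpha_tg_t,\ x_*+\eta\sum_{i\le t-a}y_i\rangle$. In expectation we may replace $\alpha_tg_t$ by $y_t$, which gives
$$-\langle\bar y,x_*\rangle-\frac\eta2\|\bar y\|^2+\frac\eta2\sum_t\|y_t\|^2+\eta\sum_{0<t-i<a}\langle y_t,y_i\rangle.$$
The first two terms total at most $R^2/(2\eta)$. By (6), the third has expectation at most $2\eta(\mathcal G+\sigma^2T^3)$.

In the last term, $\mathbb E\langle y_t,y_i\rangle=\mathbb E\langle\alpha_tg_t,\alpha_ig_i+\alpha_i\xi_i\rangle$. The gradient products contribute at most $4(a-1)\eta\mathcal G$. For the noise products, use
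$$\Big\langle\alpha_tg_t,\sum_i\alpha_i\xi_i\Big\rangle\le\frac a2\alpha_t^2\|g_t\|^2+\frac1{2a}\Big\|\sum_i\alpha_i\xi_i\Big\|^2,$$
where $t-a<i<t$. They contribute at most $2a\eta\mathcal G+2\eta\sigma^2T^3$. In total, this part contributes at most $R^2/(2\eta)+6a\eta\mathcal G+4\eta\sigma^2T^3$.

The multiples of $\mathcal G$ in the three parts cancel, and so
$$\mathbb EJ\le\frac{R^2}{2\eta}+52\eta\sigma^2T^3\le\frac{12aR^2}{\bar w}+11\sigma RT^{3/2}.$$
Sum over the layers and divide by $W$. Lemma 4, Jensen's inequality and (9) give
$$\mathbb EF(x_T)-F(x_*)\le\frac{288\Lambda^2}{T^2}+66\sum_j\min\Big\{R_j^2,\frac{\sigma_jR_j}{\sqrt T}\Big\}.\qquad∎$$

## B Discussion

The results have the following limits.

- They concern worst-case convex objectives in high dimension, with known constants. They do not cover the nonconvex setting analyzed in [3].
- The lower bounds do not apply to methods in which workers act on their own unsynchronized gradients.
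- The lower bounds in Theorem 3(b) are proved for deterministic algorithms. All others allow randomization.
- For non-quadratic objectives and a general profile, $T^2\mathcal E_T^{\rm det}$ lies asymptotically between $\Lambda^2/8$ and $\Lambda^2$. We have not determined its exact limit beyond the cases in Theorem 3(b).
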